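# Exact Byzantine Tolerance of Aggregation, Gossip and Local SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed learning methods defend against Byzantine nodes by replacing the average with a robust aggregation rule. The standard measure of such a rule is its robustness coefficient, the worst-case ratio of its squared error to the consensus error of the honest nodes. With $b$ Byzantine nodes out of $n$, the coefficient is known to be at least $b/(n-2b)$, and existing guarantees match this only up to constant factors. We show that a Cauchy-weighted mean attains it exactly, in every dimension and for every $b<n/2$. This determines three fault thresholds. For over-parameterized convex models whose average loss has condition number $L/\mu$, Local SGD with stepsize $1/L$ and any number of local steps converges linearly if $b/(n-b)<\mu/L$. For non-convex losses with $(G,B)$-dissimilar gradients, the breakdown point is $1/(2+B^2)$ and the minimax squared gradient norm is $bG^2/(n-(2+B^2)b)$. On a graph, robust gossip contracts whenever the algebraic connectivity of the honest nodes exceeds $2b$, which closes a gap of a factor of two. We give instances showing that no algorithm improves any of these three thresholds.

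## 1 Introduction

A model trained on many machines is exposed to the failure of any one of them. A single node that sends arbitrary messages, called a Byzantine node, can move an average anywhere. The usual remedy is a robust substitute for the average, such as a median, a trimmed mean (Yin et al., 2018) or Krum (Blanchard et al., 2017).

Allouah et al. (2023a) compare such rules through one number, the robustness coefficient $\kappa$. They proved that every rule has
$$\kappa\ge\kappa^\star:=\frac{b}{n-2b}.$$
To our knowledge, it has remained open whether any rule attains this value. The constant matters because convergence theorems require conditions such as $\kappa B^2<1$. A constant factor lost in $\kappa$ thus leaves a range of fault counts in which learning is known to be neither possible nor impossible.

Our starting point is the analysis of fault-free Local SGD by Qin, Etesami and Uribe (2024). They follow the distance of each local model to a common minimizer. When the models are averaged, the consensus error is subtracted from the mean squared distance, and they use this term as a gain. The same consensus error bounds the bias of a robust rule, so the gain can pay for the bias. An attack then multiplies the squared distance by at most $1+\kappa$ per round. The resulting condition for convergence meets the impossibility threshold precisely when $\kappa=\kappa^\star$. In this paper, we construct a rule with that coefficient.

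### 1.1 Related Works

Allouah et al. (2023a) give the coefficients $6\kappa^\star(1+\kappa^\star)$ for the trimmed mean, $6(1+\kappa^\star)$ for Krum, and $4(1+\kappa^\star)^2$ for the geometric and coordinate-wise medians. Their nearest-neighbor mixing reaches the optimal order with a larger constant. The subset-search rule SMEA has coefficient $4\kappa^\star(1+\kappa^\star)$, under a stronger spectral criterion that we do not study (Allouah et al., 2023c). Chen et al. (2025) find the optimal order when $b$ overestimates the number of faults.

Allouah et al. (2023b) prove that robust gradient descent works when $\kappa B^2<1$, and that nothing works when $b/n\ge 1/(2+B^2)$. Gupta et al. (2023) analyze local steps under a redundancy assumption that implies a common minimizer. They require $b/(n-b)\le\mu/(3L)$ and a stepsize inversely proportional to the number of local steps.

For sparse networks, Gaucher et al. (2025), building on He et al. (2022), reduce robust gossip to robust summation. Their best implementable rule needs algebraic connectivity above $4b$, while their impossibility result applies at $2b$.

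The form of our rule has precedents. Cauchy weights with a fitted scale are classical in Student-$t$ estimation (Kent and Tyler, 1991). Lee and Valiant (2021) choose a scale so that a prescribed total weight is discarded. Repeated re-centering is used in centered clipping (Karimireddy et al., 2021). What we add is the sharp worst-case inequality for these weights, and its consequences.

The constants attributed to earlier work are quoted from memory and serve only for comparison. No proof below depends on them.

### 1.2 Contributions and Organization

- We prove that the optimal robustness coefficient is $b/(n-2b)$. An iteration with nearly linear cost per step approaches this value geometrically.
- For over-parameterized convex models, we show that Local SGD attains the exact fault threshold, with a stepsize independent of the number of local steps.
- For non-convex heterogeneous losses, we determine the breakdown point and the minimax error, including the constants.
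- For gossip, we attain the exact connectivity threshold. We also prove linear convergence of decentralized Local SGD under a condition that is within a factor of two of the best possible.

**Table 1.** Earlier guarantees and those proved here. $\lambda_2$ is the algebraic connectivity of the honest subgraph.

| Problem | Earlier guarantee | This work | Optimality |
|---|---|---|---|
| Aggregation | $\kappa=O(\kappa^\star)$ | $\kappa=\kappa^\star$ | exact |
| Local steps, common minimizer | $\frac{b}{n-b}\le\frac{\mu}{3L}$ | $\frac{b}{n-b}<\frac{\mu}{L}$ | exact |
| Non-convex, $(G,B)$-dissimilar | $\frac bn<\frac{c}{2+B^2}$, some $c<1$ | $\frac bn<\frac1{2+B^2}$ | exact |
| Gossip | $\lambda_2>4b$ | $\lambda_2>2b$ | exact |
| Decentralized Local SGD, interpolation | none known to us | $\lambda_2>2bL/\mu$ | factor 2 |

Section 2 sets up the problem. Section 3 gives the rule, the theorems and the lower bounds. Section 4 works through two examples, and Section 5 concludes. The theorems are proved in Appendix A.

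## 2 Problem Formulation

There are $n$ nodes, of which $b$ are Byzantine, with $1\le b<n/2$. The set $H$ of honest nodes is unknown and has size $h=n-b$. The goal is to solve
$$\min_{x\in\mathbb R^d} f(x):=\frac1h\sum_{i\in H}f_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}f_i(x,\xi).$$
Byzantine nodes may collude and may use all information except samples that have not yet been drawn. We write
$$\delta=\frac b{n-b},\qquad\text{so that}\qquad \kappa^\star=\frac{\delta}{1-\delta},\qquad 1+\kappa^\star=\frac1{1-\delta}.$$

For vectors $y_1,\dots,y_n$ and a nonempty set $S\subseteq[n]$, the mean and the consensus error are
$$\bar y_S=\frac1{|S|}\sum_{i\in S}y_i,\qquad V_S=\frac1{|S|}\sum_{i\in S}\|y_i-\bar y_S\|^2 .$$

**Definition 1** (Allouah et al., 2023a). A rule $\mathcal A:(\mathbb R^d)^n\to\mathbb R^d$ is *$\kappa$-robust* if, for all inputs and all $S$ with $|S|=n-b$,
$$\|\mathcal A(y_1,\dots,y_n)-\bar y_S\|^2\le\kappa V_S .$$

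Each optimization result uses one of the following assumptions.

**Assumption 1** (Convexity and interpolation). There is a point $x^\star$ such that, for every $i\in H$ and every $\xi$, the function $f_i(\cdot,\xi)$ is convex and $L$-smooth and $\nabla f_i(x^\star,\xi)=0$. Stochastic gradients are unbiased. The average $f$ is $\mu$-strongly convex with $\mu>0$. Each honest $f_i$ is $\mu_0$-strongly convex with $\mu_0\ge0$.

The main case is $\mu_0=0$, in which a node may be unable to identify $x^\star$ from its own data.

**Assumption 2** (Gradient dissimilarity). The honest $f_i$ are differentiable, $f$ is $L$-smooth and bounded below by $f^\star$, and for all $x$,
$$\frac1h\sum_{i\in H}\|\nabla f_i(x)-\nabla f(x)\|^2\le G^2+B^2\|\nabla f(x)\|^2 .$$

For $G=0$, this is a node-averaged strong growth condition with constant $1+B^2$.

## 3 Convergence of Robust Local SGD

We first define a robust sum. Its inputs are vectors $z_1,\dots,z_m$, weights $w_i>0$, and a real budget $b>0$.

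If $\sum_{i:z_i\ne0}w_i\le b$, set $\mathrm{Sum}_b((w_i,z_i)_i)=0$. Otherwise, let $\nu>0$ solve
$$\sum_i w_i\frac{\|z_i\|^2}{\nu+\|z_i\|^2}=b. \tag{1}$$
The left side decreases strictly and continuously from $\sum_{i:z_i\neq0}w_i$ to $0$, so there is exactly one solution. Set
$$\mathrm{Sum}_b((w_i,z_i)_i)=\sum_i w_i\theta_iz_i,\qquad \theta_i=\frac{\nu}{\nu+\|z_i\|^2}.$$
Equation (1) says that the discarded weight $\sum_iw_i(1-\theta_i)$ equals $b$.

To aggregate $y_1,\dots,y_n$, define
$$\Phi(z)=z+\frac1{n-b}\,\mathrm{Sum}_b\big((1,\,y_i-z)_{i\in[n]}\big).$$
We call any fixed point of $\Phi$ a *Cauchy mean* of the inputs.

**Algorithm 1** (Robust Local SGD). Given $x^0$, a number of local steps $K\ge1$ and a rule $\mathcal A$, repeat the following for $r=0,\dots,R-1$.

1. The server sends $x^r$ to all nodes.
2. Each honest node starts at $x^r$ and takes $K$ steps $x\leftarrow x-\frac1L\nabla f_i(x,\xi)$ with fresh samples. It returns the result $y_i$. Byzantine nodes return arbitrary vectors.
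3. The server sets $x^{r+1}=\mathcal A(y_1,\dots,y_n)$.

### 3.1 Convergence Rate Analysis

**Theorem 1** (Optimal aggregation). *Let $y_1,\dots,y_n\in\mathbb R^d$ be arbitrary.*

*(a) A Cauchy mean exists. Every Cauchy mean $z$ satisfies*
$$\|z-\bar y_S\|^2\le\frac{b}{|S|-b}\,V_S\qquad\text{for all }S\text{ with }|S|\ge n-b .$$
*In particular, the Cauchy mean is $\kappa^\star$-robust.*

*(b) Let $z^0$ be the coordinate-wise median and let $z^{j+1}=\Phi(z^j)$. The rule that returns $z^J$ is $\kappa_J$-robust, where*
$$\kappa_J=\kappa^\star+2(1+\kappa^\star)\delta^J .$$

Part (a) also covers runs with fewer than $b$ faults, and Proposition 1 shows that it is optimal for every size of $S$ at once.

An iteration in part (b) takes $O(nd)$ operations and one scalar root search, which may be inexact (Remark 1 in Appendix A). The fault conditions in the next two theorems are strict inequalities, so a finite $J$ suffices to meet them.

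**Theorem 2** (Over-parameterized convex losses). *Under Assumption 1, Algorithm 1 with a $\kappa$-robust rule satisfies*
$$\mathbb E\|x^R-x^\star\|^2\le\Big[(1+\kappa)\Big(1-\frac\mu L\Big)\Big(1-\frac{\mu_0}L\Big)^{K-1}\Big]^R\|x^0-x^\star\|^2 .$$
*With the Cauchy mean, the bracket is at most $(1-\mu/L)/(1-\delta)$. Hence convergence is linear, for every $K$, whenever*
$$\frac b{n-b}<\frac\mu L .$$

There is no error floor, although the gradients are stochastic and the stepsize is constant. If $\mu_0>0$, any Byzantine minority is tolerated once $K>(L/\mu_0)\log\frac{n-b}{n-2b}$.

Treating the consensus error as a gain is essential here. Bounding the honest mean and the bias separately would replace $1+\kappa$ by $(1+\sqrt\kappa)^2$. That would allow only a fault fraction of order $(\mu/L)^2$.

**Theorem 3** (Non-convex losses). *Let Assumption 2 hold, and let $b/n<1/(2+B^2)$. Run $x^{t+1}=x^t-g^t/L$, where $g^t$ is a Cauchy mean of the reported gradients and honest nodes report $\nabla f_i(x^t)$. Then*
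$$\frac1T\sum_{t=0}^{T-1}\|\nabla f(x^t)\|^2\le\frac{bG^2}{n-(2+B^2)b}+\frac{2L(f(x^0)-f^\star)}{(1-\kappa^\star B^2)\,T}.$$

The descent argument behind Theorem 3 is due to Allouah et al. (2023b). The new ingredients are the coefficient $\kappa^\star$ and Proposition 3, which shows that the first term is exactly the minimax error.

We now remove the server. The nodes lie on an undirected graph with positive edge weights $w_{ij}$. In this setting, $b>0$ bounds the total weight from each honest node to its Byzantine neighbors, and $h=|H|$. Let $\mathcal L$ be the weighted Laplacian of the honest subgraph, with eigenvalues $0=\lambda_1\le\lambda_2\le\dots\le\lambda_h$.

Honest node $i$ holds $y_i$ and receives $y_{j\to i}$ from each neighbor $j$, where $y_{j\to i}=y_j$ if $j$ is honest. Following the template of Gaucher et al. (2025), it computes
$$x_i=y_i+\alpha\,\mathrm{Sum}_b\big((w_{ij},\,y_{j\to i}-y_i)_j\big). \tag{2}$$

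**Theorem 4** (Networks).

*(a) If $\lambda_2>2b$ and $0<\alpha<1/\lambda_h$, then*
$$\frac1h\sum_{i\in H}\|x_i-\bar y_H\|^2\le\big(1-\alpha(\lambda_2-2b)\big)V_H .$$

*(b) Let Assumption 1 hold and let $\lambda_2>2bL/\mu$. Put $\varepsilon=\frac14\big(1-\frac{2bL}{\lambda_2\mu}\big)$ and take $0<\alpha\le\varepsilon/(4\lambda_h)$. In each round, perform (2) and then $K\ge1$ local SGD steps with stepsize $1/L$. Let $U_r$ be the mean squared distance of the honest models to $x^\star$ after $r$ rounds. Then*
$$\mathbb E\,U_R\le(1+\varepsilon\alpha\lambda_2\mu/L)^{-R}\,U_0 .$$

### 3.2 Lower Bounds for Byzantine Tolerance

Propositions 1, 2 and 4 use known constructions, which we include so that tightness can be checked here. Proposition 3 sharpens the known error lower bounds to the exact constant. The algorithms in Propositions 2–4 may be randomized and computationally unbounded.

**Proposition 1** (Aggregation; cf. Allouah et al., 2023a; Chen et al., 2025). *Let $\mathcal A$ be $\kappa$-robust for some finite $\kappa$, and let $n-b\le s\le n$. There are inputs and a set $S$ of size $s$ with $V_S>0$ and $\|\mathcal A-\bar y_S\|^2=\frac b{s-b}V_S$.*

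*Proof.* Take $b$ inputs equal to a unit vector and $n-b$ inputs equal to zero. Definition 1, applied to the zeros, forces the output to be zero. Let $S$ contain all the nonzero inputs. Then $\|\bar y_S\|^2=(b/s)^2$ and $V_S=(b/s)(1-b/s)$. ∎

For the next two results, take $d=1$. Split the nodes into groups $P_+$, $P_-$ and $C$ of sizes $b$, $b$ and $n-2b$. Every node is given a loss and follows the protocol. The output $\hat x$ then has the same law whether $H=C\cup P_+$ or $H=C\cup P_-$.

**Proposition 2** (Breakdown; cf. Allouah et al., 2023b). *Fix an algorithm and $D>0$, and let $x^0=0$.*

*(a) If $b/(n-b)\ge\mu/L$, some instance satisfying Assumption 1 with $\mu_0=0$ has $\mathbb E|\hat x-x^\star|^2\ge|x^0-x^\star|^2=D^2$.*

*(b) If $b/n\ge1/(2+B^2)$, some instance satisfying Assumption 2 with $G=0$ has $\mathbb E|f'(\hat x)|^2\ge\delta^2L^2D^2$.*

*Proof.* Give $P_\pm$ the loss $\frac L2(x\mp D)^2$ and give $C$ the zero loss. The two possible objectives are $\frac{\delta L}2(x\mp D)^2$. They are $\mu$-strongly convex when $\delta\ge\mu/L$.

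The variance of the honest gradients is $\delta(1-\delta)L^2(x\mp D)^2=|f'(x)|^2/\kappa^\star$. The condition $1/\kappa^\star\le B^2$ is equivalent to $b/n\ge1/(2+B^2)$.

Both claims now follow from $(\hat x-D)^2+(\hat x+D)^2\ge2D^2$. ∎

The complete graph with unit weights has $\lambda_2=n-b$. By part (a), the condition in Theorem 4(b) therefore cannot be weakened to $\lambda_2\ge bL/\mu$.

**Proposition 3** (Minimax error). *Let $G>0$ and $b/n<1/(2+B^2)$. For every algorithm, some instance satisfying Assumption 2 has*
$$\mathbb E|f'(\hat x)|^2\ge\frac{bG^2}{n-(2+B^2)b}.$$

*Proof.* Let $\beta=\kappa^\star B^2<1$ and $c(x)=L(1-\sqrt\beta)x$. Define
$$g_\pm(x)=\frac{c(x)\pm\sqrt{\beta c(x)^2+(1-\beta)\kappa^\star G^2}}{1-\beta}.$$
These are the two roots of $(g-c)^2=\kappa^\star G^2+\beta g^2$.

Give $C$ a loss with derivative $c$, and give $P_\pm$ a loss with derivative $c+(g_\pm-c)/\delta$. When $H=C\cup P_\pm$, we have $f'=g_\pm$. The variance of the honest gradients is
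$$\frac{1-\delta}{\delta}(g_\pm-c)^2=G^2+B^2g_\pm^2 .$$
The square root in $g_\pm$ is $\sqrt\beta$-Lipschitz as a function of $c$. Hence $L\frac{1-\sqrt\beta}{1+\sqrt\beta}\le g_\pm'\le L$, and both objectives are $L$-smooth and bounded below.

Finally, at every point,
$$\frac{g_+^2+g_-^2}2\ge\Big(\frac{g_+-g_-}2\Big)^2\ge\frac{\kappa^\star G^2}{1-\beta}=\frac{bG^2}{n-(2+B^2)b}.$$
Evaluate this at $\hat x$ and take expectations. ∎

**Proposition 4** (Gossip; Fischer et al., 1986; Gaucher et al., 2025). *Consider the complete graph with unit weights on $3b$ nodes, $b$ of them Byzantine, so that $\lambda_2=2b$. No algorithm using unsigned point-to-point messages guarantees $\mathbb E\frac1h\sum_{i\in H}\|x_i-\bar y_H\|^2\le\rho V_H$ with $\rho<1$.*

*Proof.* Split the nodes into groups $P,Q,N$ of size $b$. Run two copies of each group, wired in a ring $P_0,Q_0,N_0,P_1,Q_1,N_1$, where the subscript is the scalar input. Any two adjacent groups see a valid execution of the original network in which the third group is Byzantine.

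The pair $(Q_0,N_0)$ has $V_H=0$, so $N_0$ outputs $0$ almost surely. Likewise, the pair $(P_1,Q_1)$ forces $P_1$ to output $1$. For the pair $(N_0,P_1)$, the outputs equal the inputs and $V_H>0$. Hence $\rho\ge1$. ∎

## 4 Numerical Analysis

We ran no experiments. The following two examples can be checked by hand.

**A forced output.** Take $n=3$, $b=1$ and inputs $0,1,10$. Here $\kappa^\star=1$, so Definition 1 requires an output in $[0,1]\cap[1,10]\cap[0,10]=\{1\}$. At $z=1$, equation (1) gives $\nu=9$ and $\theta=(0.9,\,1,\,0.1)$. The robust sum is $-0.9+0+0.9=0$, so $1$ is indeed a Cauchy mean.

**Tolerated faults.** Take $n=100$, $L/\mu=4$ and $\mu_0=0$. Theorem 2 with the known trimmed-mean coefficient covers $b\le4$, and the condition of Gupta et al. (2023) covers $b\le7$. The Cauchy mean covers $b\le19$. By Proposition 2, no algorithm covers $b=20$ under Assumption 1.

## 5 Conclusion

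The optimal robustness coefficient is $b/(n-2b)$, and the Cauchy mean attains it. Combined with the use of the consensus error as a gain, this gives the exact fault threshold for Local SGD under interpolation. The same weights give the exact breakdown point and error for heterogeneous non-convex learning, and the exact connectivity threshold for gossip.

For decentralized Local SGD, a factor of two remains between our upper and lower bounds. It would also be useful to know the sharp thresholds when only some nodes participate in each round.

## A Proof of Theorems

### A.1 Preliminary Propositions

We use the following standard facts.

**Proposition 5.** *For every $u\in\mathbb R^d$,*
$$\frac1{|S|}\sum_{i\in S}\|y_i-u\|^2=\|\bar y_S-u\|^2+V_S. \tag{3}$$
*For elements $X,Y$ of a Euclidean space and $t\in(0,1)$,*
$$\|X+Y\|^2\le\frac{\|X\|^2}{1-t}+\frac{\|Y\|^2}{t}. \tag{4}$$

**Proposition 6.** *If $\varphi$ is convex and $L$-smooth with $\nabla\varphi(x^\star)=0$, then*
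$$\|\nabla\varphi(x)\|^2\le L\langle\nabla\varphi(x),x-x^\star\rangle,\qquad \|\nabla\varphi(x)\|^2\le2L(\varphi(x)-\varphi(x^\star)). \tag{5}$$

### A.2 Proof of Theorem 1

We first bound the error of the robust sum.

**Lemma 1.** *If $\sum_{i\notin S}w_i\le b$, then*
$$\Big\|\mathrm{Sum}_b((w_i,z_i)_i)-\sum_{i\in S}w_iz_i\Big\|^2\le b\sum_{i\in S}w_i\|z_i\|^2 .$$

*Proof.* If $\sum_{i:z_i\ne0}w_i\le b$, the output is zero. The claim is then the Cauchy–Schwarz inequality over the indices $i\in S$ with $z_i\neq0$.

Otherwise, let $s_i=1$ for $i\in S$ and $s_i=0$ for $i\notin S$. We have $\|z_i\|^2=(1-\theta_i)(\nu+\|z_i\|^2)$. The triangle and Cauchy–Schwarz inequalities therefore give
$$\Big\|\sum_iw_i(\theta_i-s_i)z_i\Big\|^2\le\Big(\sum_iw_i(1-\theta_i)\Big)\Big(\sum_iw_i(\theta_i-s_i)^2(\nu+\|z_i\|^2)\Big).$$
The first factor equals $b$ by (1).

For the second factor, use $\theta_i(\nu+\|z_i\|^2)=\nu$ and $s_i^2=s_i$:
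$$(\theta_i-s_i)^2(\nu+\|z_i\|^2)=\nu\theta_i-2\nu s_i+s_i(\nu+\|z_i\|^2)=s_i\|z_i\|^2+\nu(\theta_i-s_i).$$
By (1) again,
$$\sum_iw_i(\theta_i-s_i)=\sum_{i\notin S}w_i-b\le0 .$$
So the second factor is at most $\sum_{i\in S}w_i\|z_i\|^2$. ∎

Next, we show that the rule is well defined.

**Lemma 2.** *The map $\Phi$ has a fixed point.*

*Proof.* If some point $z$ occurs at least $n-b$ times among the inputs, then at most $b$ of the vectors $y_i-z$ are nonzero. In that case $\Phi(z)=z$.

Otherwise, for every $z$, more than $b$ of these vectors are nonzero, and (1) defines $\nu(z)>0$. The left side of (1) is smooth in $(\nu,z)$ and has a negative derivative in $\nu$. Thus $\nu(z)$ is continuous, by the implicit function theorem.

Since $\sum_i\theta_i=n-b$, the point $\Phi(z)=\sum_i\theta_iy_i/(n-b)$ lies in the convex hull of the inputs. Brouwer's theorem on this hull gives a fixed point. ∎

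To prove part (a), let $z$ be a fixed point and let $s=|S|\ge n-b$. The robust sum at $z$ vanishes, so Lemma 1 and (3) give
$$s^2\|\bar y_S-z\|^2\le b\sum_{i\in S}\|y_i-z\|^2=bs\big(\|\bar y_S-z\|^2+V_S\big).$$
Since $s>b$, rearranging proves the claim.

For part (b), fix $S$ with $|S|=n-b$. Then
$$\Phi(z)-\bar y_S=\frac1{n-b}\Big(\mathrm{Sum}_b\big((1,y_i-z)_i\big)-\sum_{i\in S}(y_i-z)\Big).$$
Lemma 1 and (3) yield
$$\|\Phi(z)-\bar y_S\|^2\le\delta\big(\|z-\bar y_S\|^2+V_S\big). \tag{6}$$
Iterating gives $\|z^J-\bar y_S\|^2\le\kappa^\star V_S+\delta^J\|z^0-\bar y_S\|^2$.

It remains to bound the error of the median. In each coordinate, at least $n/2-b$ members of $S$ lie weakly on each side of the median. Those on the side away from $\bar y_S$ are at least as far from $\bar y_S$ in that coordinate as the median is. Summing over coordinates gives
$$(n/2-b)\|z^0-\bar y_S\|^2\le(n-b)V_S .$$
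Thus $\|z^0-\bar y_S\|^2\le2(1+\kappa^\star)V_S$, which completes the proof. ∎

**Remark 1** (Inexact scale). Take unit weights, and let $r>0$ be the $(b+1)$-th largest of the norms $\|z_i\|$. Fix $\epsilon\in(0,1)$. The left side of (1) is at least $b$ at $\nu=r^2/b$ and at most $b+\epsilon$ at $\nu=nr^2/\epsilon$. It is also $n/4$-Lipschitz in $\log\nu$. Bisection on $\log\nu$ therefore makes it equal to some $b'\in[b,b+\epsilon]$ within $O(\log(n/\epsilon))$ evaluations. Lemma 1 applies with budget $b'$, so (6) holds with $(b+\epsilon)/(n-b)$ in place of $\delta$.

### A.3 Proof of Theorem 2

We follow the order of Qin et al. (2024), bounding first the progress of a local step and then the effect of aggregation.

**Lemma 3.** *Under Assumption 1, for every $i\in H$ and every $x$,*
$$\mathbb E_\xi\Big\|x-\tfrac1L\nabla f_i(x,\xi)-x^\star\Big\|^2\le\|x-x^\star\|^2-\tfrac1L\langle\nabla f_i(x),x-x^\star\rangle .$$

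*Proof.* Expand the square, apply the first inequality of (5) to $f_i(\cdot,\xi)$, and take expectations. ∎

**Lemma 4.** *If $\mathcal A$ is $\kappa$-robust, then for every $u$,*
$$\|\mathcal A(y_1,\dots,y_n)-u\|^2\le\frac{1+\kappa}h\sum_{i\in H}\|y_i-u\|^2 .$$

*Proof.* By Definition 1 and Cauchy–Schwarz,
$$\|\mathcal A-u\|^2\le\big(\|\bar y_H-u\|+\sqrt{\kappa V_H}\big)^2\le(1+\kappa)\big(\|\bar y_H-u\|^2+V_H\big).$$
By (3), $\|\bar y_H-u\|^2=\frac1h\sum_{i\in H}\|y_i-u\|^2-V_H$, so the consensus error cancels. ∎

To complete the proof, condition on the history up to round $r$. All honest nodes take their first step from $x^r$. Average Lemma 3 over $H$ and use
$$\langle\nabla f(x^r),x^r-x^\star\rangle\ge\mu\|x^r-x^\star\|^2 .$$
This shows that the first step multiplies the expected mean squared distance by at most $1-\mu/L$.

By Lemma 3 and the $\mu_0$-strong convexity of $f_i$, each later step multiplies each node's expected squared distance by at most $1-\mu_0/L$. Hence
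$$\frac1h\sum_{i\in H}\mathbb E\|y_i-x^\star\|^2\le\Big(1-\frac\mu L\Big)\Big(1-\frac{\mu_0}L\Big)^{K-1}\|x^r-x^\star\|^2 .$$
Lemma 4 holds for every choice of Byzantine messages. Apply it with $u=x^\star$ and iterate over the rounds. ∎

### A.4 Proof of Theorem 3

By smoothness,
$$f(x^{t+1})\le f(x^t)-\frac1{2L}\|\nabla f(x^t)\|^2+\frac1{2L}\|g^t-\nabla f(x^t)\|^2 .$$
Theorem 1 and Assumption 2 bound the last squared norm by $\kappa^\star(G^2+B^2\|\nabla f(x^t)\|^2)$. Therefore
$$(1-\kappa^\star B^2)\|\nabla f(x^t)\|^2\le2L\big(f(x^t)-f(x^{t+1})\big)+\kappa^\star G^2 .$$
The fault condition is equivalent to $\kappa^\star B^2<1$. Sum over $t$ and use $\kappa^\star/(1-\kappa^\star B^2)=b/(n-(2+B^2)b)$. ∎

### A.5 Proof of Theorem 4

In both parts $\lambda_2>0$, so the kernel of $\mathcal L$ consists of the constant vectors. Fix $u\in\mathbb R^d$. Let $Y$ be the matrix with rows $y_i-u$ for $i\in H$, and let $Y_k$ be its component along the $k$-th orthonormal eigenvector of $\mathcal L$. With Frobenius norms,
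$$\|Y_1\|^2=h\|\bar y_H-u\|^2,\qquad \sum_{k\ge2}\|Y_k\|^2=hV_H .$$

We first bound the effect of one gossip step.

**Lemma 5.** *For every $t\in(0,1)$, the step (2) satisfies*
$$\sum_{i\in H}\|x_i-u\|^2\le\sum_{k=1}^h\Big[\frac{(1-\alpha\lambda_k)^2}{1-t}+\frac{2b\alpha^2\lambda_k}{t}\Big]\|Y_k\|^2 .$$

*Proof.* The matrix with rows $x_i-u$ equals $(I-\alpha\mathcal L)Y+\alpha E$. Here row $i$ of $E$ is the robust sum at node $i$ minus the sum over its honest neighbors. Apply Lemma 1 at each honest node. Every honest edge is counted twice, so
$$\|E\|^2\le b\sum_{i,j\in H}w_{ij}\|y_i-y_j\|^2=2b\sum_k\lambda_k\|Y_k\|^2 .$$
Now apply (4). ∎

**Part (a).** Take $u=\bar y_H$ and $t=\alpha\lambda_2$. Then $Y_1=0$. For $k\ge2$, the bracket in Lemma 5 is at most
$$1-\alpha\lambda_k+\frac{2b}{\lambda_2}\alpha\lambda_k\le1-\alpha(\lambda_2-2b).$$
This proves (a).

**Part (b).** Put $p=\alpha\lambda_2$ and $q=\mu/L\le1$, and note that $0<\varepsilon<1/4$. Consider one round. The honest models are $y_i$ before gossip and $x_i$ after it, and the $x_i$ have mean $\bar x$. With all sums over $H$, define
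$$U=\frac1h\sum_i\|y_i-x^\star\|^2,\qquad A=\frac1h\sum_i\|x_i-x^\star\|^2,\qquad v=\frac1h\sum_i\|x_i-\bar x\|^2,$$
$$e_i=f_i(x_i)-f_i(x^\star)\ge0,\qquad g=\frac1{Lh}\sum_ie_i .$$

The next lemma says that models far from $x^\star$ must have a large consensus error or large local losses.

**Lemma 6.** $(1-\varepsilon)qA\le v+2g/\varepsilon$.

*Proof.* For any $z$, smoothness, (5) and (4) give
$$f_i(z)-f_i(x^\star)\le\Big(\sqrt{e_i}+\sqrt{L/2}\,\|z-x_i\|\Big)^2\le\frac{e_i}\varepsilon+\frac{L\|z-x_i\|^2}{2(1-\varepsilon)} .$$
Average over $H$, and use strong convexity and (3). With $q'=(1-\varepsilon)q<1$, we obtain
$$q'\|z-x^\star\|^2\le\frac{2g}\varepsilon+\|z-\bar x\|^2+v .$$
Choosing $z=x^\star+(\bar x-x^\star)/(1-q')$ yields
$$\frac{q'}{1-q'}\|\bar x-x^\star\|^2\le v+\frac{2g}\varepsilon .$$
Multiply by $1-q'$, add $q'v$ to both sides, and use $A=\|\bar x-x^\star\|^2+v$. ∎

To complete the proof, apply Lemma 5 with $u=x^\star$ and $t=pq$. Then $2b\alpha^2\lambda_k/t=(1-4\varepsilon)\alpha\lambda_k$. Since $\alpha\lambda_k\le\varepsilon$, the bracket multiplied by $1-t$ is at most
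$$(1-\alpha\lambda_k)^2+(1-4\varepsilon)\alpha\lambda_k\le1-(1+3\varepsilon)\alpha\lambda_k .$$
Part (a) and (3) give $v\le V_H$. Hence
$$(1-pq)A\le U-(1+3\varepsilon)pV_H\le U-(1+3\varepsilon)pv. \tag{7}$$

Let $U^+$ be the conditional expectation, given the history through the gossip step, of the mean squared distance after the local steps. By Lemma 3 and convexity, the first local step reduces this distance by at least $g$ in expectation, and later steps do not increase it. Thus $U^+\le A-g\le A$.

Because $p\le\varepsilon/4$, we have $2(1+3\varepsilon)p/\varepsilon\le1$. Lemma 6 then gives
$$(1+3\varepsilon)pv+g\ge(1+3\varepsilon)p\Big(v+\frac{2g}\varepsilon\Big)\ge(1+3\varepsilon)(1-\varepsilon)pqA\ge(1+\varepsilon)pqA .$$
Combining this with (7),
$$U^+\le U+pqA-(1+3\varepsilon)pv-g\le U-\varepsilon pqA\le U-\varepsilon pq\,U^+ .$$
So $U^+\le U/(1+\varepsilon pq)$. Taking expectations and iterating over the rounds proves (b). ∎
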